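# Optimal Sound Certifications for Multilayered Perceptrons: A Sharp Quadratic Exponent under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *sound certification* for a multilayered perceptron (MLP) is an interval, i.e., an axis-aligned box, that contains a given input and on which the prediction is constant. Papamichail et al. compute *maximal* sound certifications with a formal verifier. We determine how expensive it is to make them exactly *optimal*. Fix the input dimension $d$ and the number $L$ of hidden ReLU layers, and let $n$ bound the width and the bit length of the data. Verification takes time $n^{Ld+O(1)}$. We decide whether a sound interval of given volume or perimeter exists in time $n^{(2+o(1))Ld^2}$, and whether one of given minimum edge length exists in time $n^{(1+o(1))Ld^2}$. Here $o(1)\to0$ as $d\to\infty$. Our main result is that, under the Strong Exponential Time Hypothesis (SETH), neither leading constant can be improved. This holds for every $L\ge1$, for two classes, and even if verifier calls have unit cost. Unconditionally, we construct MLPs whose sound intervals above a volume threshold form $n^{(2-o(1))Ld^2}$ connected components, and this leading constant is also optimal.

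## 1 Introduction

Neural classifiers can change their prediction under very small perturbations of the input [3]. A standard response is to certify a region around the input that contains no such perturbation. The regions in use have grown from $\ell_\infty$-spheres [4] to symmetric intervals [5] and then to general intervals [6]. A richer family gives larger certifications, but it has more parameters to optimize, and checking a single candidate is already coNP-hard [7].

Papamichail, Varsos, Flouris and Marques-Silva [1,2] study these problems with a formal verifier as an oracle, and they find an asymmetry. Up to a precision parameter, few calls suffice for the smallest *complete* interval, which encloses the whole class, and for the largest sound sphere. For the sound interval of maximum volume, they argue that no polynomial algorithm exists unless P = NP, even when the verifier's cost is ignored. Their argument goes through the maximum empty rectangle problem [8] and needs $d$ to grow. It does not say how much more optimization costs than verification.

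The closest quantitative results are the following. Froese, Grillo, Hertrich and Stargalla [9] verify an MLP in time $n^{Ld+O(1)}$ by enumerating its linear regions. They show that this is essentially optimal under the Exponential Time Hypothesis (ETH). The maximum empty rectangle among $N$ points is W[1]-hard in $d$ [10], and Chan [11] finds it in time $\widetilde O(N^{(5d+2)/6})$. All these exponents are linear in $d$. We know of no earlier lower bound for sound maximization whose exponent is superlinear in $d$ at fixed depth.

We show that, under SETH, the true exponent is quadratic in $d$, and we find its leading constant (Tbl. 1). In effect, *each free parameter of the certification multiplies the running time by the cost of one verification*. In terms of the bound $N=n^{Ld}$ on the number of linear regions, volume maximization needs time $N^{(2-o(1))d}$. By Chan's algorithm, no construction with one forbidden point per region could show this.

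| Problem | Objective | Exponent of $n$ | Optimal under SETH |
|---|---|---|---|
| Verification [9] | – | $\le Ld+O(1)$ | – |
| Smallest complete interval | any | $\le Ld+O(1)$ | – |
| Sound symmetric interval | volume, perimeter | $(1+o(1))Ld^2$ | Th. 2 |
| Sound general interval | minimum edge | $(1+o(1))Ld^2$ | Th. 2 |
| Sound general interval | volume, perimeter | $(2+o(1))Ld^2$ | Th. 2 |

*Table 1. Exponents of the exact problems for fixed $d$ and $L$. The $o(1)$ terms vanish as $d\to\infty$, uniformly in $L$.*

In our construction, almost every face of the interval stores an integer with about $Ld$ digits in a base $q=\Theta(n)$. A counterexample reads a few faces and uses its other coordinates to spell out the digits. The obstacle is that it has room for only *one* such integer, whereas a clause of a formula involves several. We get around this by writing low-degree polynomials in several digit strings as short sums of functions of single linear combinations (Lem. 2).

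Several ingredients are borrowed. Carry-free digit encodings go back to Behrend [12]. Guessing a few partial values to split a sum is in the spirit of [13], and Lem. 2 is a relative of polarization and of the interpolation in [14]. Digit extraction by ReLU layers is standard [15]. ReLU gadgets that encode a large alphabet in each coordinate appear in [9].

**Outline.** Sec. 2 fixes the model and Sec. 3 gives the algorithm. Sec. 4 reduces satisfiability to an arithmetic problem, which Sec. 5 turns into an MLP. Sec. 6 states the lower bounds. All proofs are in App. A.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. The numbers $d$ and $L\ge1$ are fixed. Multiplicative constants may depend on them and on other parameters declared fixed. An $O(1)$ in an exponent of $n$ or $q$ is an absolute constant.

*Multilayered Perceptrons.* An MLP $\sigma$ has $d$ inputs, $L$ hidden ReLU layers and an affine output layer with one score per class. Its domain is an interval $\mathbb F\subset\mathbb R^d$. The decision surface of class $c$ is
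$$\mathcal D_c=\{\mathbf z\in\mathbb F\mid \sigma_c(\mathbf z)\ge\sigma_j(\mathbf z)\text{ for all }j\}.$$

*Certifications.* Let $\mathbf x\in\mathcal D_c$. An interval $I=[\boldsymbol\ell,\mathbf u]$ is *sound* if $\mathbf x\in I\subseteq\mathcal D_c$, and *complete* if $I\supseteq\mathcal D_c$. It is *symmetric* if $\mathbf x$ is its center. The minimum edge $\alpha(I)$, the perimeter $\pi(I)$ and the volume $v(I)$ are the minimum, sum and product of the lengths $u_i-\ell_i$. By the AM–GM inequality,
$$\alpha(I)\le v(I)^{1/d}\le\pi(I)/d. \tag{1}$$

**Definition 1 (Sound Interval Maximization, SIM).** Given rational $\sigma,\mathbb F,\mathbf x$, the class $c$ and a rational $\gamma>0$, decide whether some sound interval $I$ has $\omega(I)\ge\gamma$. We consider five *variants*, each with a parameter $\beta$:

- $\beta=2$: general intervals with $\omega\in\{\pi,v\}$;
- $\beta=1$: general intervals with $\omega=\alpha$, and symmetric intervals with $\omega\in\{\pi,v\}$.

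An instance has *size* $n$ if every layer has at most $n$ neurons and every number has at most $n$ bits.

*Verification Oracles.* A *unit-cost verifier* tests whether a rational interval is sound, or complete, for the given MLP, and returns a counterexample if it is not. The algorithm also sees the weights, and pays only for writing queries and reading answers. It must work with every correct verifier that answers $\lambda$-bit queries with $O(\lambda)+n^{O(1)}$ bits.

*Hypotheses and Tools.* Let $s_k$ be the infimum of all $s$ such that $k$-SAT on $\nu$ variables is solvable in time $O(2^{s\nu})$. ETH states that $s_3>0$, and SETH that $s_k\to1$ [16]. All algorithms are deterministic. We use two known results.

**Fact 1 (Sparsification [17]).** For all $k$ and $\delta>0$ there is a $\Delta$ such that every $k$-CNF on $\nu$ variables can be written, in time $2^{\delta\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\delta\nu}$ $k$-CNFs on the same variables with at most $\Delta\nu$ clauses each.

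**Fact 2 (Sign conditions [18, Ch. 7, 13]).** Consider $m$ integer polynomials of fixed degree in a fixed number $j$ of real variables. The sets defined by their sign vectors have $O(m^j)$ connected components in total. All realized sign vectors can be listed with $O(m^{j+1}\log m)$ arithmetic operations, on integers whose bit length is linear in that of the coefficients.

## 3 Sound Maximization by Enumeration

We first describe all sound intervals by one quantifier-free formula.

**Lemma 1.** In time $n^{Ld+O(1)}$ one can compute a Boolean formula $\Phi(\boldsymbol\ell,\mathbf u)$ of size $O(n^{Ld+1})$ such that an interval $[\boldsymbol\ell,\mathbf u]\subseteq\mathbb F$ lies in $\mathcal D_c$ iff $\Phi(\boldsymbol\ell,\mathbf u)$ holds. Its atoms are sign conditions on affine functions with $n^{O(1)}$-bit coefficients. The smallest complete interval can be computed in the same time. A $\lambda$-bit verifier query can be answered in time $n^{Ld+O(1)}\lambda\,\mathrm{polylog}\,\lambda$.

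Each variant has $\beta d$ free parameters, so Fact 2 gives the following bound.

**Theorem 1.** Each variant of SIM can be decided in time $n^{(Ld+1)(\beta d+1)+O(1)}$.

## 4 From Satisfiability to Traps

### 4.1 Splitting a Polynomial

We identify a vector $\mathbf X\in\mathbb Z_p^B$ with the polynomial $\mathbf X(\xi)$ of degree less than $B$ that has these coefficients. Multiplication by $\xi$ shifts the vector by one position.

**Lemma 2.** Fix $m,\kappa\ge1$. Let $\theta$ be the $(\kappa B)$-th prime, and let $p>\theta^{m\kappa}$ be prime. For $\mathbf X_0,\dots,\mathbf X_{m-1}\in\mathbb Z_p^B$ and $0\le a<m^\kappa$, put
$$\mathbf Y_a(\xi)=\sum_{t=0}^{m-1}\xi^{at}\,\mathbf X_t(\xi),$$
viewed as a vector of length $B+m^{\kappa+1}$. For every polynomial $V$ over $\mathbb Z_p$ of degree at most $\kappa$ in the entries of the $\mathbf X_t$, there are polynomials $F_a$ of degree at most $\kappa$ with
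$$V(\mathbf X_0,\dots,\mathbf X_{m-1})=\sum_{a<m^\kappa}F_a(\mathbf Y_a).$$
They can be computed in time $\mathrm{poly}(B,\log p)$.

Two features matter. The number of terms does not depend on $B$. Moreover, each entry of $\mathbf Y_a$ is a sum of at most $m$ entries, however large $\kappa$ is, so preventing carries costs very little space.

### 4.2 The Trap Avoidance Problem

Fix positive integers $G,h,k,H$, an integer $g\ge2$, and $\beta\in\{1,2\}$. A *row* is a triple $(j,i,\varsigma)$ with $j\in[G]$ and $i\in[g-1]$. Its *side* $\varsigma$ is $+$ if $\beta=1$, and $+$ or $-$ if $\beta=2$. There are $D=\beta G(g-1)$ rows. A set of rows is *compatible* if no two of them have the same $j$ and opposite sides.

**Definition 2 (Trap Avoidance).** Let $q\ge2$ and $K=q^h$. A *trap* is a tuple $(U,\rho,\rho',S)$, where $U$ is a nonempty compatible set of at most $k$ rows, $\rho\in[H]^U$, $\rho'\in\{0,\dots,H\}^h$ and $S\subseteq\{0,\dots,hHq\}$. A vector $X\in\{0,\dots,K-1\}^D$ *falls into* the trap if
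$$J=\sum_{t\in U}\rho_tX_t<K\qquad\text{and}\qquad\langle\rho',\mathbf y\rangle\in S,$$
where $\mathbf y=(y_0,\dots,y_{h-1})$ lists the base-$q$ digits of $J$. An instance consists of $q$ and a list of traps. It is *avoidable* if some $X$ falls into none of them.

Call a $k$-CNF on $\nu$ variables *separated* if its variables are divided into $\beta G$ blocks $(j,\varsigma)$, each of size at most $\lceil\nu/(\beta G)\rceil$, such that no clause meets both $(j,+)$ and $(j,-)$ for any $j$.

**Proposition 1.** Fix $G,g,h,k,\beta$ and an integer $b\ge1$, and put $Q=hk2^b$. There is a constant $H$ with the following property. From a separated $k$-CNF on $\nu$ variables one can compute $\mathrm{poly}(\nu)$ instances of trap avoidance, each with $O(1)$ traps and with
$$\log_2q=\frac{\log_2Q}{b}\cdot\frac{\nu}{Dh}+O(1),$$
such that the formula is satisfiable iff some instance is avoidable. The computation takes time $q\cdot\mathrm{poly}(\nu)$.

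The proof applies Lem. 2 twice. The first application merges the rows of a clause into one integer $J$. The second merges the digits of $J$ into one integer of magnitude $O(q)$, which a single hidden layer can look up in a table.

## 5 From Traps to Interval Certifications

Fix $k,g,H$ and the number of traps, and assume $d\ge kg+2$. Consider an instance of trap avoidance with
$$G=\lfloor(d-1)/g\rfloor,\qquad h=L(d-1-kg). \tag{2}$$
Discard all traps with $S=\varnothing$. Let $E=O(1)$ be the number of patterns listed in Sec. 5.2, and put
$$R=10dkH,\qquad T=gRK,\qquad \Gamma=2dT^2+E+K,\qquad \eta=\frac1{2+RK+hH}.$$
The domain is $\mathbb F=[-\Gamma-T,\Gamma+T]^d$ and the input is $\mathbf x=\mathbf 0$.

### 5.1 Digits and Patterns

The first $L-1$ hidden layers extract digits. For each coordinate $i$, start from $\varrho_L=z_i$. For $j=L-1,\dots,1$, set
$$\varphi_{i,j}=\sum_{a=1}^{q-1}\big[\mathrm{relu}(\varrho_{j+1}-aq^j+1)-\mathrm{relu}(\varrho_{j+1}-aq^j)\big],\qquad \varrho_j=\varrho_{j+1}-q^j\varphi_{i,j}.$$
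Finally, set $\varphi_{i,0}=\varrho_1$. If $z_i$ is an integer in $[0,q^L)$, then the $\varphi_{i,j}$ are its base-$q$ digits.

A *test* is a condition $f(\mathbf z)\in S$. Here $f$ is an affine function of the $z_i$ and the $\varphi_{i,j}$, and $S$ is either $[0,\infty)$ or a nonempty set of $O(q)$ integers. All coefficients and listed elements are integers of $O(\log q)$ bits. A *pattern* is a list of $O(1)$ tests. The coordinate $z_d$ selects the pattern to be checked.

**Lemma 3.** Given patterns $\Pi_1,\dots,\Pi_E$, one can construct in time $q^{O(1)}$ an MLP with $L$ hidden layers, width $O(q)$ and $O(\log q)$-bit weights that computes a function $P\ge0$ with $P(\mathbf 0)>\eta$ and the following properties for $\mathbf z\in\mathbb F$.

1. If $|z_d|\ge\Gamma+1$, or if $z_d=e\in[E]$ and $\mathbf z$ passes all tests of $\Pi_e$, then $P(\mathbf z)=0$.
2. If $|z_d|\le\Gamma$ and $P(\mathbf z)\le\eta$, then for some $e$ every test of $\Pi_e$ satisfies $\mathrm{dist}(f(\mathbf z),S)\le\eta$.

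Our classifier has the scores $\sigma_1=P$ and $\sigma_2=\eta$, and we certify the class $c=1$.

### 5.2 Storing Rows in Faces

A *face* is a pair $t=(i,\varsigma)\in[d]\times\{+,-\}$. We define the *excess* $w_t$ of an interval $I=[\boldsymbol\ell,\mathbf u]$ and the excess $\zeta_t$ of a point $\mathbf z$ by
$$w_{(i,+)}=u_i-\Gamma,\qquad w_{(i,-)}=-\ell_i-\Gamma,\qquad \zeta_{(i,\pm)}=\pm z_i-\Gamma.$$
Thus $\zeta_t\le w_t$ whenever $\mathbf z\in I$, and $\pi(I)=2\Gamma d+\sum_tw_t$. For a set $\mathcal B$ of faces, $w(\mathcal B)$ and $\zeta(\mathcal B)$ denote sums over $\mathcal B$.

Divide the first $Gg$ coordinates into $G$ *groups* of size $g$. The $g$ faces on one side of a group form a *bank*. Every face of a remaining coordinate, including coordinate $d$, is a bank by itself. We identify the row $(j,i,\varsigma)$ with the face on side $\varsigma$ of the $i$-th coordinate of group $j$. For a row $t$, let $\bar t$ be the set of the other faces in its bank.

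The intended intervals have $w_t=RX_t$ on rows and $w(\mathcal B)=0$ on banks. A point of such an interval can then witness a lower bound on $X_t$ through $t$, and an upper bound through $\bar t$.

Some patterns use a *register*. It consists of $d-1-kg$ coordinates of $[d-1]$ outside the groups that the pattern mentions. There are at most $k$ such groups, so these coordinates exist. Their digit functions form a vector $\mathbf y=(y_0,\dots,y_{h-1})$, and we write $J=\sum_iq^iy_i$. A pattern with a register includes the tests $y_i\in\{0,\dots,q-1\}$. Every digit vector is attained by giving the register coordinates integer values in $[0,q^L)$.

The patterns are as follows.

- **(W)** For each bank $\mathcal B$, except the two of coordinate $d$: $\ \zeta(\mathcal B)\ge1$.
- **(R1)** For each row $t$: $\ \zeta(\bar t)\ge1$.
- **(R2)** For each row $t$: $\ \zeta_t\ge R(K-1)+1$.
- **(R3)** For each row $t$, with a register: $\ \zeta_t\ge RJ+1$ and $\zeta(\bar t)\ge-R(J+1)+1$.
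- **(T)** For each trap $(U,\rho,\rho',S)$, with a register:
$$\langle\rho',\mathbf y\rangle\in S,\qquad \sum_{t\in\mathcal P}\rho_t\zeta_t\ge RJ-\frac R2,\qquad \sum_{t\in\mathcal P}(H-\rho_t)\zeta_t\ge-RJ-\frac R2 .$$
Here $\mathcal P$ is the union of the banks that meet $U$, and $\rho_t=0$ for $t\notin U$.

Every $\zeta_t$ occurs with a nonnegative coefficient. By compatibility, the faces in any one pattern belong to distinct coordinates.

### 5.3 Correctness

We use the thresholds $\gamma_\alpha=2\Gamma$, $\gamma_\pi=2\Gamma d$ and $\gamma_v=(2\Gamma-1/d)^d$. Fix a variant with parameter $\beta$ and objective $\omega$.

**Lemma 4.** If $X$ avoids all traps, then there is an interval $I$ of the variant's family with $\mathbf 0\in I\subseteq\mathbb F$, $\omega(I)\ge\gamma_\omega$, $P>\eta$ on $I$, and $w_t=RX_t$ for all rows $t$.

**Lemma 5.** If $I\subseteq\mathbb F$ contains no zero of $P$ and $\omega(I)\ge\gamma_\omega$, then some $X$ avoids all traps and satisfies $|w_t-RX_t|\le2d+1$ for all rows $t$.

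Hence the traps are avoidable iff the SIM instance, which has size $O(q)$, is positive. The two lemmas also show that the tie-breaking rule of the classifier is irrelevant.

## 6 The Exponent of Sound Maximization

Combining the two reductions gives our main result.

**Theorem 2.** For every $k\ge3$ and $\varepsilon>0$ there is a $d_0$ such that the following holds for all $d\ge d_0$, all $L\ge1$ and each variant of SIM. If the variant can be decided in time $O(n^\tau)$ for two-class MLPs, even with a unit-cost verifier, then
$$\tau\ge(s_k-\varepsilon)\,\beta Ld^2 .$$
Consequently, as $d\to\infty$, the optimal exponent is $\Theta(Ld^2)$ under ETH and $(\beta+o(1))Ld^2$ under SETH, uniformly in $L$.

Without traps, the same construction shows that this exponent is already present in the geometry of the certifications.

**Theorem 3.** Let $d\ge4$, $L\ge1$ and $\omega\in\{\pi,v\}$. View the sound intervals with $\omega(I)\ge\gamma$ as a subset of $\mathbb R^{2d}$. For every instance of size $n$, this set has $O(n^{2Ld^2+2d})$ connected components. For all large $n$, there is an instance of size $n$ for which it has $\Omega(n^{2Ld^2-O(Ld^{3/2})})$ components, where the constant in the exponent is absolute.

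## 7 Conclusions & Future Work

Under SETH, the asymmetry found in [1] has a precise size. The smallest complete interval takes time $n^{Ld+O(1)}$, whereas an optimal sound interval needs an exponent about $d$ or $2d$ times as large. Neither a better traversal of the interval lattice nor a faster verifier can improve the leading constant of plain enumeration.

Our lower bound concerns exact or high-precision optimization, since the hard instances have relative gap $n^{-O(Ld)}$. Some such restriction is necessary. If each endpoint is confined to $m$ grid values, then $m^{2d}$ verifier calls find the best interval. The sharp exponent at intermediate precision remains open, as do the exponents for small $d$ and for polyhedral certifications.

## A Omitted Proofs

### A.1 Proofs of Section 3

**Proof of Lemma 1.** A *cell* is the set of all points of $\mathbb R^d$ at which the hidden pre-activations have prescribed signs in $\{-,0,+\}$, provided this set is nonempty. By induction over the layers, a cell is a relatively open convex polyhedron given by at most $Ln$ affine sign conditions, and $\sigma$ is affine on it. Each layer cuts each earlier cell by at most $n$ hyperplanes into $O(n^d)$ parts. Hence there are $O(n^{Ld})$ cells. We list them by adding one neuron at a time and testing feasibility by linear programming. All coefficients have $n^{O(1)}$ bits.

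A *candidate* consists of a cell $C$, a set $W\subseteq[d]$ for which the projection $\mathrm{aff}(C)\to\mathbb R^W$ is bijective, and a choice of $\ell_i$ or $u_i$ for each $i\in W$. Its *point* is the point of $\mathrm{aff}(C)$ with the chosen coordinates, which is an affine function of $(\boldsymbol\ell,\mathbf u)$. Let $\Phi$ state that no candidate's point lies in $C\cap[\boldsymbol\ell,\mathbf u]$ and has $\sigma_j>\sigma_c$ for some $j$. There are $O(n^{Ld})$ candidates, each with $O(n)$ atoms.

If $\Phi$ fails, a candidate's point is a counterexample. Conversely, suppose that $\sigma_j-\sigma_c$ has a positive maximum on $I=[\boldsymbol\ell,\mathbf u]$. Let $\mathbf z$ be the lexicographically largest maximizer, let $C$ be its cell, and let $W_0=\{i\mid z_i\in\{\ell_i,u_i\}\}$.

Suppose a nonzero direction $\mathbf a$ of $\mathrm{aff}(C)$ vanishes on $W_0$. Then $\mathbf z\pm s\mathbf a\in C\cap I$ for small $s>0$. Both points are maximizers, since $\sigma$ is affine on $C$, and one is lexicographically larger than $\mathbf z$. This is a contradiction. So the projection to $W_0$ is injective on $\mathrm{aff}(C)$, and the projection to some $W\subseteq W_0$ is bijective. Thus $\mathbf z$ is a candidate's point, and $\Phi$ fails.

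Evaluating $\Phi$ with fast arithmetic answers a soundness query in the stated time. Next, $\mathcal D_c$ is the union of the polytopes $\overline C\cap\mathbb F\cap\{\sigma_c\ge\sigma_j\text{ for all }j\}$. Linear programming over them gives $2d$ points of $\mathcal D_c$ that minimize and maximize each coordinate. These points determine the smallest complete interval, and every interval that is not complete misses one of them. ∎

**Proof of Theorem 1.** A general interval has $2d$ parameters and a symmetric one has $d$. A sound interval with $\alpha\ge\gamma$ can be shrunk to a sound cube $[\boldsymbol\ell,\boldsymbol\ell+\gamma\mathbf 1]$, which has $d$ parameters.

Add to $\Phi$ the conditions $\mathbf x\in I\subseteq\mathbb F$ and, for $\omega\in\{\pi,v\}$, the condition $\omega(I)\ge\gamma$. The result has $m=O(n^{Ld+1})$ atoms of degree at most $d$ in $\beta d$ variables. List the $O(m^{\beta d})$ realized sign vectors by Fact 2, and evaluate the formula on each. ∎

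### A.2 Proofs of Section 4

**Proof of Lemma 2.** Constants can be absorbed in $F_0$. By linearity, we may assume that $V$ is a product of $\kappa'$ entries, with $1\le\kappa'\le\kappa$, where the $j$-th factor is an entry of $\mathbf X_{t_j}$.

Divide the first $\kappa B$ primes into sets $\Theta_1,\dots,\Theta_\kappa$ of size $B$. These primes are distinct modulo $p$. By interpolation, the $j$-th factor is a linear combination of the values $\mathbf X_{t_j}(\theta_j)$ with $\theta_j\in\Theta_j$. So it suffices to treat $V=\prod_{j\le\kappa'}\mathbf X_{t_j}(\theta_j)$, where the $\theta_j$ are distinct primes not exceeding $\theta$.

Expanding the definition of $\mathbf Y_a$ gives
$$\prod_{j\le\kappa'}\mathbf Y_a(\theta_j)=\sum_{\mathbf s\in\{0,\dots,m-1\}^{\kappa'}}\mu_{\mathbf s}^{\,a}\prod_{j\le\kappa'}\mathbf X_{s_j}(\theta_j),\qquad \mu_{\mathbf s}=\prod_{j\le\kappa'}\theta_j^{s_j}.$$
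The $\mu_{\mathbf s}$ are positive integers below $p$, and they are distinct by unique factorization. The equations for $a=0,\dots,m^{\kappa'}-1$ therefore form an invertible Vandermonde system over $\mathbb Z_p$. Solving it expresses $V$ as a linear combination of the left-hand sides. The $a$-th left-hand side is a polynomial of degree $\kappa'$ in the entries of $\mathbf Y_a$.

Since $m$ and $\kappa$ are fixed, all polynomials involved have $\mathrm{poly}(B)$ monomials, which gives the time bound. ∎

**Proof of Proposition 1.** We may assume that the clauses are distinct and nonempty. Put
$$\kappa=k(2^b-1),\qquad H=Q^{\,k^{\kappa+1}+h^{\kappa+1}}.$$
Let $B$ be the least integer for which $B_0=hB-k^{\kappa+1}$ satisfies $DbB_0\ge\nu+\beta G$. Put $q=Q^B$. Then $B=\nu/(Dhb)+O(1)$, so $q$ is as claimed.

Choose a prime $p=\mathrm{poly}(\nu)$ that exceeds $Q$, the number of clauses, and $\theta^{\kappa\max(h,k)}$, where $\theta$ is the $(\kappa hB)$-th prime.

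*Encoding.* Call $X_t<K=Q^{hB}$ *valid* if its lowest $B_0$ base-$Q$ digits are less than $2^b$ and its other digits vanish. Let $\mathbf X_t$ be the vector of these $B_0$ digits. Validity constrains each base-$q$ digit separately. It is therefore enforced by $h$ traps per row, with $U=\{t\}$, $\rho_t=1$ and $\rho'$ a unit vector.

The $g-1$ valid rows $(j,\cdot,\varsigma)$ hold $(g-1)bB_0\ge\nu/(\beta G)+1$ bits. We assign the variables of block $(j,\varsigma)$ to distinct bits among them. Since the formula is separated, each clause occupies a compatible set of at most $k$ rows.

For each such set $U$, let $V_U$ count the violated clauses that occupy exactly the rows of $U$. A literal is a function of one digit with $2^b$ possible values, so it is a polynomial over $\mathbb Z_p$ of degree less than $2^b$ in that digit. Thus, on valid rows, $V_U$ is a polynomial of degree at most $\kappa$. Since $p$ exceeds the number of clauses, the encoded assignment is satisfying iff every $V_U$ vanishes in $\mathbb Z_p$.

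*First splitting.* Write $U=\{t_0,\dots,t_{m-1}\}$. Lem. 2 gives $V_U=\sum_{a<m^\kappa}F_{U,a}(\mathbf Y_{U,a})$. Computed over the integers, $\mathbf Y_{U,a}$ has length at most $hB$ and entries at most $k(2^b-1)<Q$. After padding with zeros, it is therefore the base-$Q$ digit vector of
$$J_{U,a}=\sum_{i<m}Q^{ai}X_{t_i}<K .$$

*Second splitting.* Cut $\mathbf Y_{U,a}$ into $h$ pieces of length $B$. These are the base-$Q$ digit vectors of the base-$q$ digits $y_0,\dots,y_{h-1}$ of $J_{U,a}$. Applying Lem. 2 to the pieces gives
$$F_{U,a}(\mathbf Y_{U,a})=\sum_{a'<h^\kappa}F_{U,a,a'}(\mathbf Z_{a'}).$$
Over the integers, the entries of $\mathbf Z_{a'}$ are at most $hk(2^b-1)<Q$. So $\mathbf Z_{a'}$ is the base-$Q$ digit vector of $\sum_iQ^{a'i}y_i\le hHq$.

Define a table $f_{U,a,a'}\colon\{0,\dots,hHq\}\to\mathbb Z_p$ by applying $F_{U,a,a'}$ to the lowest $B+h^{\kappa+1}$ base-$Q$ digits of its argument. For valid rows we obtain
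$$V_U=\sum_{a,a'}f_{U,a,a'}\Big(\sum_{i<h}Q^{a'i}\,y_i(J_{U,a})\Big). \tag{3}$$

*Guessing.* There are $O(1)$ triples $(U,a,a')$. Enumerate all choices of values $\chi_{U,a,a'}\in\mathbb Z_p$ such that $\sum_{a,a'}\chi_{U,a,a'}=0$ for every $U$. There are $\mathrm{poly}(\nu)$ choices. For each of them, output the validity traps and, for every triple, the trap on $U$ with
$$\rho_{t_i}=Q^{ai},\qquad\rho'_i=Q^{a'i},\qquad S=\{s\mid f_{U,a,a'}(s)\ne\chi_{U,a,a'}\}.$$
All coefficients are at most $H$, and the tables take time $q\cdot\mathrm{poly}(\nu)$.

A vector $X$ avoids these traps iff its rows are valid and every term of (3) equals its guessed value. In that case all $V_U$ vanish, so the formula is satisfiable. Conversely, the encoding of a satisfying assignment avoids the traps of the instance that guesses its true values. ∎

### A.3 Proofs of Section 5

**Proof of Lemma 3.** Each step of the digit extraction uses one layer of $O(q)$ neurons. Other values are carried through a layer as $s=\mathrm{relu}(s)-\mathrm{relu}(-s)$. After $L-1$ layers, every test function $f$ is thus affine in the current outputs.

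On $\mathbb F$, all $z_i$ and $\varphi_{i,j}$ have absolute value at most $\Gamma+T+q^L$. So we can compute an integer $\Lambda$ of $O(\log q)$ bits with $|f|\le\Lambda$ on $\mathbb F$ for all tests. Put $M=2\Lambda+2$.

Let $\psi_S(s)=\mathrm{dist}(s,S)$ for $|s|\le\Lambda+1$, let $\psi_S(s)=0$ for $|s|\ge\Lambda+2$, and interpolate linearly in between. With $S_0=[E]\cup\{s:|s|\ge\Gamma+1\}$, define
$$P(\mathbf z)=M\,\mathrm{dist}(z_d,S_0)+\sum_{e\in[E]}\ \sum_{(f,S)\in\Pi_e}\psi_S\big(f(\mathbf z)+M(z_d-e)\big).$$
Each of the $O(1)$ summands applies a nonnegative, continuous, piecewise linear function with $O(q)$ breakpoints to an affine function. So one more hidden layer of width $O(q)$ computes $P$, with $O(\log q)$-bit weights. Also $P(\mathbf 0)\ge M>\eta$.

For property 1, note that $|z_d-e|\ge1$ implies $|f(\mathbf z)+M(z_d-e)|\ge\Lambda+2$, so all terms of $\Pi_e$ vanish. If $z_d=e$ and all tests of $\Pi_e$ pass, then its terms vanish too. The first summand vanishes in both cases.

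For property 2, the point of $S_0$ nearest to $z_d$ must be some $e\in[E]$, and $M|z_d-e|\le\eta<1$. For each test of $\Pi_e$, the argument of $\psi_S$ then lies in $[-\Lambda-1,\Lambda+1]$. Hence
$$\mathrm{dist}(f(\mathbf z),S)\le\psi_S\big(f(\mathbf z)+M(z_d-e)\big)+M|z_d-e|\le P(\mathbf z)\le\eta.\qquad∎$$

**Proof of Lemma 4.** Set $w_t=RX_t$ on all rows. In each bank that contains rows, choose the excess of the last face so that the bank sums to zero. Coordinates outside the groups get excess zero on both sides.

If $\beta=1$, the lower faces of the groups remain to be set. We take $w_{(i,-)}=-w_{(i,+)}$ for $\omega=\alpha$, which gives a cube of side $2\Gamma$. For the symmetric variants we take $w_{(i,-)}=w_{(i,+)}$. In all cases the excesses are integers, $|w_t|\le T\le\Gamma$, and every bank sums to zero. So $\mathbf 0\in I\subseteq\mathbb F$ and $\pi(I)=2\Gamma d$.

The edge lengths are $2\Gamma(1+s_i)$ with $\sum_is_i=0$ and $|s_i|\le T/\Gamma\le1/2$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$,
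$$v(I)^{1/d}\ge2\Gamma e^{-T^2/\Gamma^2}\ge2\Gamma-2T^2/\Gamma\ge2\Gamma-1/d .$$
Thus $\omega(I)\ge\gamma_\omega$.

Suppose that $\mathbf z\in I$ has $P(\mathbf z)\le\eta$. Since $|z_d|\le\Gamma$, Lem. 3 gives a pattern whose tests all hold up to an error of $\eta$. If it has a register, round its entries to the nearest digits. This changes $J$ by at most $K\eta$ and $\langle\rho',\mathbf y\rangle$ by at most $hH\eta$. Next, replace each $\zeta_t$ by $w_t\ge\zeta_t$, which can only help the inequalities.

By the choice of $\eta$, every test now holds up to an error less than $1$. All quantities are integers, so every test holds exactly. Using $w(\bar t)=-RX_t$, each pattern gives a contradiction.

- (W) gives $0\ge1$.
- (R1) gives $X_t<0$, and (R2) gives $X_t>K-1$.
- (R3) gives $J<X_t<J+1$.
- In (T) we have $w(\mathcal P)=0$, so the two inequalities give $|\sum_{t\in U}\rho_tX_t-J|\le1/2$. Hence $\sum_{t\in U}\rho_tX_t=J<K$. Since $\langle\rho',\mathbf y\rangle\in S$, the vector $X$ falls into the trap. ∎

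**Proof of Lemma 5.** By (1), $\pi(I)\ge2\Gamma d-1$, i.e., $\sum_tw_t\ge-1$. Since $I\subseteq\mathbb F$, all $2d$ excesses are at most $T$, so each is at least $-2dT$. Therefore $I\supseteq[0,E+K]^d$.

Take any pattern $\Pi_e$ and any $J\in\{0,\dots,K-1\}$. The faces of the pattern lie on distinct coordinates, none of which is $d$ or belongs to its register. So $I$ contains a point with $z_d=e$, with $\zeta_t=w_t$ on these faces, and with the digits of $J$ in the register, if there is one. This point is not a zero of $P$. By Lem. 3,

> (∗) no pattern is satisfied by $\zeta=w$ and the digits of any $J\in\{0,\dots,K-1\}$.

*Banks.* By (∗) for (W), we have $w(\mathcal B)<1$ for every bank not on coordinate $d$. The same holds on coordinate $d$, because $P$ vanishes where $|z_d|\ge\Gamma+1$. There are at most $2d$ banks, and their total excess is at least $-1$. Hence
$$w(\mathcal B)>-2d\quad\text{for every bank }\mathcal B. \tag{4}$$

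*Rows.* For a row $t$, let $X_t$ be the least nonnegative integer with $w_t<RX_t+1$. By (∗) for (R2), $X_t\le K-1$. We claim that $w(\bar t)<-RX_t+1$. If $X_t=0$, this is (∗) for (R1). Otherwise $w_t\ge R(X_t-1)+1$, and the claim is (∗) for (R3) with $J=X_t-1$. Together with (4), it gives $w_t>RX_t-2d-1$. Thus $|w_t-RX_t|\le2d+1$.

*Traps.* Suppose that $X$ falls into a trap, and let $J=\sum_{t\in U}\rho_tX_t$. Then $J<K$, and its digits satisfy $\langle\rho',\mathbf y\rangle\in S$. Moreover,
$$\Big|\sum_{t\in\mathcal P}\rho_tw_t-RJ\Big|\le kH(2d+1)\le3dkH\le R/2 .$$
The set $\mathcal P$ consists of at most $k$ banks, so (4) gives
$$\sum_{t\in\mathcal P}(H-\rho_t)w_t\ge-2dkH-RJ-3dkH=-RJ-R/2 .$$
Hence the pattern (T) is satisfied, which contradicts (∗). ∎

### A.4 Proofs of Section 6

**Proof of Theorem 2.** We may assume $\varepsilon<s_k\le1$. Put $\delta=\varepsilon/7$ and $g=\lceil1/\delta\rceil$, and take $\Delta$ from Fact 1. Define $G$ and $h$ by (2). For all $d$ above a bound that depends only on $k$ and $\delta$,
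$$G\ge k^3\Delta/\delta,\qquad G(g-1)\ge(1-2\delta)d,\qquad h\ge(1-\delta)Ld .$$
In particular, $Dh\ge(1-3\delta)\beta Ld^2$. Fix such a $d$ and any $L$. Choose $b$ so large that $Q=hk2^b$ satisfies $\log_2Q\le(1+\delta)b$.

Given a $k$-CNF on $\nu$ variables, apply Fact 1. If $\beta=1$, any balanced division into blocks makes the resulting formulas separated.

If $\beta=2$, divide the variables evenly into blocks $N_j^+$ and $N_j^-$, for $j\in\mathbb Z_G$. For a shift $r\in\mathbb Z_G$, pair $N_j^+$ with $N_{j+r}^-$. A given clause meets both blocks of some pair for at most $k^2$ shifts. So, for each sparse formula, some shift leaves at most $k^2\Delta\nu/G$ such clauses, and they contain at most $\delta\nu$ variables. Try all assignments to these variables, and discard those that falsify a clause. The residual formulas, regarded as formulas on all $\nu$ variables, are separated.

We now have at most $2^{2\delta\nu}$ separated formulas. Prop. 1 and Lem. 3–5 turn them into $2^{2\delta\nu}\mathrm{poly}(\nu)$ instances of the variant, one of which is positive iff the original formula is satisfiable. Their size $n=O(q)$ satisfies
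$$\log_2n\le\frac{(1+\delta)\,\nu}{(1-3\delta)\,\beta Ld^2}+O(1).$$

The assumed algorithm writes $O(n^\tau)$ query bits on each instance. By Lem. 1, we can build the instance and run the algorithm without an oracle in time $O(n^{\tau'})$, where $\tau'=\tau+Ld+O(1)$. The additive constant is absolute, so $\tau'\le\tau+\delta\beta Ld^2$ once $d$ exceeds a bound that depends only on $\delta$. Hence
$$s_k\le2\delta+\frac{1+\delta}{1-3\delta}\Big(\frac{\tau}{\beta Ld^2}+\delta\Big).$$
Since $(1-3\delta)/(1+\delta)\ge1-4\delta$, we get
$$\frac{\tau}{\beta Ld^2}\ge(s_k-2\delta)(1-4\delta)-\delta\ge s_k-\varepsilon .$$

For the last assertion, take $k=3$ under ETH and $k$ large under SETH. The matching upper bound is Th. 1. ∎

**Proof of Theorem 3.** By the proof of Th. 1, the set is a union of sets defined by sign vectors of $O(n^{Ld+1})$ polynomials in $2d$ variables. Fact 2 gives the upper bound.

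For the lower bound, use the construction of Sec. 5 with $\beta=2$, $k=H=1$, $g=\lfloor\sqrt d\rfloor$, no traps and $q=\Theta(n)$. Then $R=10d$. By Lem. 5, the row excesses of every interval in the set lie within $2d+1<R/2$ of $RX$ for some $X\in\{0,\dots,K-1\}^D$. This $X$ is unique and is constant on each connected component. By Lem. 4, every $X$ occurs. So there are at least $K^D=q^{hD}$ components, and
$$hD=L(d-1-g)\cdot2\lfloor(d-1)/g\rfloor(g-1)=2Ld^2-O(Ld^{3/2}).\qquad∎$$
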